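# The Price of Sharp Travel-Time Cut-offs: Near-Tight Follower Sampling Bounds for Planar Network Design with Pair-Specific Impedance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilevel network design models have one follower per origin-destination pair, and large instances are solved on a sample of the followers. Chan, Lin, and Saxe choose this sample using learned features and estimate the other followers with an embedded machine learning model. We determine how small the sample can be. Consider an undirected planar road network with $n$ zones and an arbitrary set of feasible designs. Each pair has its own impedance function, whose slope is at most $L$ when the longest acceptable trip is the unit of time. For small $\epsilon$, the best weighted sample with optimality gap $\epsilon$ has worst-case size
$$\min\{n^2,\ n\sqrt L\,\epsilon^{-3/2}+n\epsilon^{-2}\},$$
up to logarithmic factors. The lower bound allows the sample to be chosen with full knowledge of the instance. The upper bound is attained by a rule that uses only the demand weights. At a constant gap, the lower bound holds under a single budget constraint and for every embedded machine learning model. If all pairs share one hard cut-off, as in their Toronto case study, we show that $\Omega(n^{4/3})$ followers can be necessary. We do not match this last bound.

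## 1. Introduction

This paper studies the limits of follower sampling in bilevel network design. A leader chooses links to build, each follower travels along a shortest path, and the leader maximizes total accessibility. Chan, Lin, and Saxe (2022), henceforth CLS, solve such a problem with over one million followers by modeling 2,000 of them. Their analysis assumes that expected follower costs are Lipschitz in a low-dimensional feature vector. We ask what the best possible features, sample, and weights can achieve when the only structure is that of the road network.

### 1.1. Problem Motivation: Travel-Time Cut-offs

Accessibility is computed by applying a decreasing *impedance function* to travel time, and the functions used in cycling planning are steep. The Toronto study of CLS counts the jobs within 30 minutes. Their synthetic experiments approximate such a cut-off by a function that falls almost entirely between times 58 and 60. Cut-offs may also differ between pairs. The detour rule of Furth et al. (2016) accepts a low-stress route that is at most 25% longer than the shortest route.

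A steep function makes small changes in travel time matter, so it should require more followers. We quantify this effect.

### 1.2. Technical Challenge

In a general graph, every pair can be given a private candidate link, and a constant fraction of all pairs must then be sampled. In a planar graph, routes cross, and a link built for one pair may serve others. A lower bound must keep many pairs independent while all trips stay short. We achieve this by placing the origins at the multiple points of a line arrangement and using the dual graph of the arrangement as the road network.

An upper bound must hold for all designs at once, although their number is not bounded in terms of $n$. We count the distance tables that designs can produce. The count has the exponent $2/3$ of point-line incidence bounds, which is why it matches the construction.

### 1.3. Contributions

1. For undirected planar networks with pair-specific impedance and arbitrary design sets, we determine the worst-case size of the best weighted sample, jointly in $n$, $L$, and $\epsilon$, up to logarithmic factors (Section 4.1). This covers the $k$NN-augmented model of CLS with any features.
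2. At a constant gap, we extend the lower bound to every model that evaluates designs through the sampled followers, with only a budget constraint. For a single shared impedance function of the form used by CLS, we obtain the lower bound $\Omega(n\min\{n,L\}^{1/3})$ (Section 4.2).
3. We show that a classical sampling rule attains the upper bound (Section 4.3). The proof also shows that $\tilde\Theta(n\min\{n,\delta^{-1/2}\})$ bits are needed to store the distances among $n$ terminals of an undirected planar graph, truncated at 1, to within $\delta$ (Section 4.4).

The Electronic Companion contains the proofs.

## 2. Literature Review

**Follower sampling and scenario reduction.** Scenario reduction selects and reweights scenarios using a distance between them (Dupačová et al. 2003). CLS bring this idea to bilevel programs and focus on the quality of the resulting decision. We use their criterion. Random sampling needs $O(\epsilon^{-2}\log|\mathcal X|)$ draws for a finite design set $\mathcal X$ (Kleywegt et al. 2002). Our term $n\epsilon^{-2}$ has the same origin as the lower bounds for cut sparsifiers (Andoni et al. 2016). We know of no earlier bound with the term $n\sqrt L\,\epsilon^{-3/2}$.

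**Compression of planar distances.** Shortest-path separators store approximate distances among $n$ terminals in $\tilde O(n/\delta)$ bits (Klein 2002, Thorup 2004). With a union bound, this yields samples of size $\tilde O(nL\epsilon^{-3})$. Gavoille et al. (2004) encode an arbitrary matrix in a weighted grid. The lower bound in Corollary 1 and the count $n\sqrt L$ in Theorem 2(a) can also be derived from their grid.

For exact distances in unweighted graphs, Abboud et al. (2018) give near-optimal compression. Distance patterns along a face are studied by Li and Parter (2019) and Fredslund-Hansen et al. (2026). Two recent preprints use the sign-change property of these patterns to obtain labels of about $\sqrt k$ bits for a separator with $k$ edges (arXiv:2612.41099, arXiv:2612.42316). We use the same property. Our encoding allows arbitrary travel times, and its cost per terminal decreases as more terminals share a separator. This decrease produces the exponent $3/2$.

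**Incidence geometry.** Our points and lines form the grid of Elekes (2002). Fox et al. (2024) obtain $2^{\Omega(n^{4/3})}$ intersection graphs by making an independent choice at each incidence, and they use cuttings for upper bounds. We borrow both ideas. To turn a distance table into an arrangement of curves, we apply a theorem of Oh et al. (2015).

## 3. Model Preliminaries

We write $[k]=\{1,\dots,k\}$ and $[a]^+=\max\{a,0\}$. The letters $c$ and $C$ denote positive absolute constants. The notation $\tilde O$ hides polylogarithmic factors.

### 3.1. The Bilevel Model

The road network is an undirected planar graph with positive travel times. Parallel edges are allowed. Each edge is low-stress or high-stress. A *design* $x$ is a set of high-stress edges to upgrade, chosen from a nonempty family $\mathcal X$. We omit the intersection upgrades of CLS.

At most $n$ vertices are *zones*. The followers form a set $\mathcal S$ of $m$ distinct ordered pairs of zones, with weights $q^s\ge0$ that sum to one. Let $d_x(s)$ be the shortest travel time of pair $s$ on the low-stress and upgraded edges. The leader solves
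$$\max_{x\in\mathcal X}F(x),\qquad F(x)=\sum_{s\in\mathcal S}q^sG^s(x),\qquad G^s(x)=g^s(d_x(s)).$$
The *gap* of $x$ is $\max F-F(x)$.

**Assumption 1.** There is a horizon $T$ such that every $g^s:[0,\infty]\to[0,1]$ is nonincreasing, vanishes on $[T,\infty]$, and is $(L/T)$-Lipschitz.

We call $L\ge1$ the *steepness*. The linear and approximate rectangular functions of CLS have $L=1$ and $L\approx28$, respectively.

### 3.2. Reduced Model

Given a sample $\mathcal T\subseteq\mathcal S$ and weights $r^t\ge0$, the *reduced model* maximizes $\sum_{t\in\mathcal T}r^tG^t(x)$ over $\mathcal X$. Its gap is the largest gap of any of its optimal solutions. The $k$NN-augmented model of CLS is a reduced model for every $k$ and every choice of features.

Let $p^*(n,L,\epsilon)$ be the least $p$ such that every instance above has a reduced model with $|\mathcal T|\le p$ and gap at most $\epsilon$.

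### 3.3. ML-Augmented Model

A *sample-based model* maximizes $\Phi((G^t(x))_{t\in\mathcal T})$ over $\mathcal X$. The function $\Phi$ is arbitrary and may depend on the entire instance. The value $-\infty$ represents a violated training constraint. Optimizing out the predictor puts the general ML-augmented model of CLS in this form, for any follower features, function class, and loss.

**Remark 1.** The proof of Theorem 1 of CLS applies Hoeffding's inequality at decisions that depend on the realized costs, and the bound can fail for large $\mathcal X$. Take $\mathcal X=\{0,1\}^m$, unit weights, and costs $|x_s-\omega_s|$ with independent fair bits $\omega_s$. Their assumptions hold with Lipschitz constant zero, so their bound for a balanced sample of size $p$ is $O(m/\sqrt p)$. Yet the solution that copies $\omega$ on the sample and is zero elsewhere is optimal for their model, and its gap is about $(m-p)/2$. We therefore control the error over all designs at once.

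## 4. Bounds on the Sample Size

### 4.1. Bound for Reduced Models

**Theorem 1.** *Let $n\ge8$, $L\ge1$, and $0<\epsilon\le1/4000$. Put $\Psi=\min\{n^2,\ n\sqrt L\,\epsilon^{-3/2}+n\epsilon^{-2}\}$. Then*
$$c\,\Psi\le p^*(n,L,\epsilon)\le C\,\Psi\log^Cn.$$

Theorem 1 identifies three regimes. Steepness has no effect on the order of the sample size while $L\le1/\epsilon$. Beyond this point the sample grows as $\sqrt L$. Once $L\ge n^2\epsilon^3$, a constant fraction of all pairs can be necessary. The lower bound uses pair-specific cut-offs and side constraints on the design.

### 4.2. Bound for ML-Augmented Models

**Theorem 2.** *Let $n\ge4$ and $L\ge12$. There are instances with equal weights, whose only constraint is a budget on the number of upgraded edges, of each of the following kinds:*

*(a) $m\ge cn\min\{n,\sqrt L\}$, with pair-specific impedance functions;*

*(b) $m\ge cn\min\{n,L\}^{1/3}$, with integer travel times and the shared impedance function $\min\{1,[T-\tau]^+\}$ for an integer $T\le L$.*

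*In these instances, the optimal solutions of every feasible sample-based model with $|\mathcal T|\le m/8$ have average gap at least $3/4$.*

Theorems 3 and 4 of CLS give vanishing normalized error bounds with $o(m)$ followers. On our instances, no choice of features or predictor gives a vanishing gap with so few followers. On integer travel times, the function in (b) is a hard cut-off. Taking $L\ge n$ shows that the impedance function of the Toronto study can require $\Omega(n^{4/3})$ followers.

### 4.3. A Matching Sampling Rule

**Theorem 3.** *Fix $p\ge1$. Include each follower independently with probability $\pi_s=\min\{1,pq^s\}$, and give it weight $r^s=q^s/\pi_s$. Then $\mathbb E|\mathcal T|\le p$, and under Assumption 1 the expected gap of the reduced model is at most*
$$C\log^C(2nL)\left[\left(\frac{n^2L}{p^2}\right)^{1/3}+\left(\frac np\right)^{1/2}\right].$$

This is the estimator of Horvitz and Thompson (1952). It does not look at the network, the budget, or the impedance functions. By Theorem 1, follower selection and reweighting can improve its worst-case sample size by only logarithmic factors. They may still help considerably on particular instances, as the experiments of CLS indicate.

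### 4.4. Describing Planar Distances

Theorem 3 rests on the next proposition. Throughout, a *description* is a bit string read by a decoder that does not know the graph.

**Proposition 1.** *Let $d$ be the metric of an undirected planar graph with positive rational edge lengths and $n\ge2$ zones. There is a family of* corridors *$\Gamma$, each consisting of a nonempty set $Z_\Gamma$ of zones and a function $d_\Gamma:Z_\Gamma^2\to[0,4]$, such that:*

*(i) each zone lies in $O(\log n)$ corridors;*

*(ii) $d_\Gamma\ge d$, and every pair at distance at most 1 attains equality in some corridor;*

*(iii) if $|Z_\Gamma|=R$, then for every $N\ge2$ the function $d_\Gamma$ can be described to within $1/N$ by $\tilde O((RN)^{2/3}+R+N)$ bits.*

Parts (i) and (ii) are standard. Part (iii) improves the usual count of $\tilde O(RN)$.

**Corollary 1.** *Let $n\ge4$ and $0<\delta\le1/36$. Describing $\min\{d,1\}$ to within $\delta$ on $n$ terminals of an undirected weighted planar graph takes $\tilde\Theta(n\min\{n,\delta^{-1/2}\})$ bits in the worst case.*

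## 5. Conclusion

We have determined, up to logarithmic factors, how many followers a reduced model needs on undirected planar networks with pair-specific impedance. The bounds are worst-case statements and do not assess the sample used in Toronto.

Two gaps remain. First, the sharp dependence on $\epsilon$ is proved for reduced models with general design sets. Under a single budget constraint we treat only a constant gap. Second, for a shared impedance function, a constant gap, and $L\le n$, the exponent of $L$ lies between $1/3$ and $1/2$. We have not determined it.

## References

Abboud A, Gawrychowski P, Mozes S, Weimann O (2018) Near-optimal compression for the planar graph metric. *SODA*.

Andoni A, Chen J, Krauthgamer R, Qin B, Woodruff DP, Zhang Q (2016) On sketching quadratic forms. *ITCS*.

arXiv:2612.41099. Near-optimal distance labeling for unweighted planar graphs.

arXiv:2612.42316. Planar distance and routing labels with $\tilde O(n^{1/3})$ bits.

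Chan TCY, Lin B, Saxe S (2022) Machine learning-augmented optimization of large bilevel and two-stage stochastic programs: Application to cycling network design. arXiv:2209.09404.

Dupačová J, Gröwe-Kuska N, Römisch W (2003) Scenario reduction in stochastic programming. *Math. Programming* 95.

Elekes G (2002) Sums versus products in number theory, algebra and Erdős geometry. *Paul Erdős and His Mathematics II*.

Fox J, Pach J, Suk A (2024) Enumeration of intersection graphs of $x$-monotone curves. arXiv:2405.20547.

Frederickson GN (1987) Fast algorithms for shortest paths in planar graphs, with applications. *SIAM J. Comput.* 16.

Fredslund-Hansen V, Mozes S, Weimann O (2026) A tight bound for facial distance patterns in planar graphs. arXiv:2608.07187.

Furth PG, Mekuria MC, Nixon H (2016) Network connectivity for low-stress bicycling. *Transportation Res. Record* 2587.

Gavoille C, Peleg D, Pérennes S, Raz R (2004) Distance labeling in graphs. *J. Algorithms* 53.

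Horvitz DG, Thompson DJ (1952) A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* 47.

Klein PN (2002) Preprocessing an undirected planar network to enable fast approximate distance queries. *SODA*.

Kleywegt AJ, Shapiro A, Homem-de-Mello T (2002) The sample average approximation method for stochastic discrete optimization. *SIAM J. Optim.* 12.

Li J, Parter M (2019) Planar diameter via metric compression. *STOC*.

Massart P (2000) Some applications of concentration inequalities to statistics. *Ann. Fac. Sci. Toulouse Math.* 9.

Oh S, Postnikov A, Speyer DE (2015) Weak separation and plabic graphs. *Proc. London Math. Soc.* 110.

Szarek SJ (1976) On the best constants in the Khinchin inequality. *Studia Math.* 58.

Thorup M (2004) Compact oracles for reachability and approximate distances in planar digraphs. *J. ACM* 51.

---

# Electronic Companion

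## EC.1. The Line-Arrangement Network

Fix integers $h,J\ge1$. Let $P=[h]\times[hJ]$. Draw the lines $v=iu+b$ in the $(u,v)$-plane, for $i\in[J-1]$ and integers $|b|\le hJ$. There are $K=(J-1)(2hJ+1)$ lines, and each point of $P$ lies on one line of each slope.

Create a vertex for each cell of the arrangement. Join cells that share a side by an edge of length 1. For $j\in[J]$, the *port* $c_j$ is the cell above all lines of slope less than $j$ and below all other lines. For $z\in P$, let $c(z,j)$ be the cell entered from $z$ in the direction $(1,j-\frac12)$.

Place an origin at each $z\in P$. Join it to each $c(z,j)$ by a *spoke* of length $\ell_z\ge J+4$. Each destination $t$ is a leaf attached to a port by an edge of length $\ell_t\ge5$. The graph is planar, because a vertex inside a convex cell can be joined to distinct points of its boundary without crossings. For $J=1$ it is a star.

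All these edges are low-stress. A high-stress edge parallel to a spoke or a destination edge lets the leader shorten that edge. Let $\xi_{zj},\zeta_t\in[0,1]$ be the resulting savings.

**Lemma EC.1.** *If $t$ is attached to $c_j$, the travel time from $z=(u,v)$ to $t$ is $d_0(z,t)-\xi_{zj}-\zeta_t$, where*
$$d_0(z,t)=\ell_z+\sigma(z,j)+\ell_t,\qquad 0\le\sigma(z,j)\le K,\qquad \sigma(z,j)=\sigma(z,1)-(j-1)(2v-ju).$$

*Proof.* In the cell graph, the distance between two cells is the number of lines separating them. Indeed, each edge crosses one line, and a generic straight segment crosses only the separating lines.

Passing through an origin costs at least $2(J+3)$, while any two cells adjacent to that origin are within distance $J-1$. So shortest paths do not pass through origins.

Let $\sigma(z,j)$ count the lines that avoid $z$ and separate it from $c_j$. Among the lines through $z$, exactly $|j-j'|$ separate $c(z,j')$ from $c_j$. Reaching $c_j$ by spoke $j'$ therefore costs $\ell_z-\xi_{zj'}+|j-j'|+\sigma(z,j)$, which is minimized at $j'=j$. Finally,
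$$\sigma(z,j)=\sum_{i=1}^{j-1}(hJ-v+iu)+\sum_{i=j}^{J-1}(hJ+v-iu),$$
which gives the last identity. ∎

Give the pair $s=(z,t)$ the impedance function $\min\{1,[d_0(z,t)-\tau]^+\}$. Then
$$G^s(x)=\min\{1,\xi_{zj}+\zeta_t\}.\tag{EC.1}$$

These cut-offs can be made to follow the 25% detour rule. Beside each low-stress edge, add a street with $4/5$ of its length that no design may upgrade. The shortest time on the full network is then $\frac45d_0$.

## EC.2. Proofs of the Lower Bounds

### EC.2.1. Proof of the Lower Bound in Theorem 1

We first show that sparse weights cannot be evenly spread over all half-size rectangles.

**Lemma EC.2.** *Let $R$ and $h$ be even. Let $w$ be a nonnegative $R\times h^2$ matrix with total $W>0$ and at most $Rh^2/8$ nonzero entries. Then some half $A$ of the rows and some half $B$ of the columns satisfy $w(A\times B)\le(\frac14-\frac1{68h})W$.*

*Proof.* Let $\Delta$ be the maximum of $W-4w(A\times B)$ over such halves. Call a vector *balanced* if its entries lie in $[-1,1]$ and sum to zero. In even dimension, balanced vectors are convex combinations of balanced sign vectors. Hence
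$$(\mathbf1+a)^\top w(\mathbf1+b)\ge W-\Delta$$
for all balanced $a,b$. Setting one vector to zero, or averaging over $(a,b)$ and $(-a,-b)$, and then changing signs gives
$$|a^\top w\mathbf1|\le\Delta,\qquad|\mathbf1^\top wb|\le\Delta,\qquad|a^\top wb|\le\Delta.$$
Every sign vector equals $\lambda\mathbf1+2a$ with $|\lambda|\le1$ and $a$ balanced. Writing $w_i$ for row $i$, we obtain
$$\sum_i|w_i\cdot b|\le3\Delta\quad\text{for every balanced }b.\tag{EC.2}$$

We must show $\Delta\ge W/(17h)$, so assume $\Delta\le W/3$. Let $U$ be the set of rows with more than $h^2/2$ nonzero entries, and let $W_U$ be their total. Since $|U|\le R/4$, some balanced $a$ equals 1 on $U$ and is at least $-1/3$ elsewhere. Thus $W_U-(W-W_U)/3\le\Delta$, which gives $W_U\le W/2$.

Let $\eta$ be a vector of independent fair signs, let $\bar\eta$ be its average, and put $b=(\eta-\bar\eta\mathbf1)/2$. If row $i$ has total $W_i$, then $w_i\cdot b=\frac12(w_i-W_ih^{-2}\mathbf1)\cdot\eta$. For $i\notin U$, the Cauchy–Schwarz inequality gives
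$$\|w_i-W_ih^{-2}\mathbf1\|_2^2=\|w_i\|_2^2-W_i^2/h^2\ge W_i^2/h^2.$$
Khintchine's inequality states that $\mathbb E|y\cdot\eta|\ge\|y\|_2/\sqrt2$ (Szarek 1976). Taking expectations in (EC.2) yields $3\Delta\ge W/(4\sqrt2\,h)$, and $12\sqrt2<17$. ∎

*We next choose the parameters.* Let $h$ be the largest even integer not exceeding $\min\{1/(2000\epsilon),\sqrt{n/2}\}$, so $h\ge2$. Let $J\ge1$ be the largest integer with $2h^2J\le n$ and $hJ(J-1)\le L$. Put $R=h^2J$.

If either choice is limited by $n$, then $R\ge cn$. Otherwise $h\ge c/\epsilon$ and $J\ge c\max\{1,\sqrt{L/h}\}$. In both cases $nR\ge c\Psi$.

*We now build the instance.* Use the network of Section EC.1 with $\ell_z=J+4$, $\ell_t=5$, and $h^2$ destinations per port. It has $R$ origins and $R$ destinations. Take $\lfloor n/(2R)\rfloor$ disjoint copies. The followers are all origin-destination pairs within a copy, with equal weights, so $m\ge nR/4$.

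Every cut-off is at most $J+9+K\le4hJ(J-1)+10\le14L$. Dividing all impedance functions by 14 therefore gives Assumption 1 with $T=14L$. We compute with (EC.1) and divide at the end.

A *block* consists of the $Rh^2$ followers whose destinations share a port. A feasible design chooses one of the following plans independently for each block.

- The *flat plan* shortens every destination edge at the port by $\theta=\frac34+\frac1{70h}$. Every follower in the block receives $\theta$.
- A *split plan* shortens half of the $R$ spokes associated with the port, and half of its destination edges, by 1. Followers receive 0 on a product of two halves and 1 elsewhere. Their average is $\frac34$.

The optimal design is flat in every block.

*Finally, we bound the gap.* Suppose $|\mathcal T|\le m/16$. At least half of the blocks contain at most $Rh^2/8$ sampled followers. Consider such a block, and let $W$ be its total sample weight.

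If $W>0$, Lemma EC.2 gives a split plan of reduced value at least $(\frac34+\frac1{68h})W>\theta W$. If $W=0$, all plans are tied. Some optimal solution of the reduced model therefore uses split plans in at least half of the blocks. Its gap is at least
$$\frac1{14}\cdot\frac12\cdot\frac1{70h}=\frac1{1960h}>\epsilon.$$
Hence $p^*>m/16\ge c\Psi$. ∎

### EC.2.2. Proof of Theorem 2

In both constructions, each spoke has a parallel candidate edge that saves one unit, and each spoke corresponds to exactly one follower. Destination edges cannot be shortened. We take as many disjoint copies of the network as $n$ zones allow.

*Construction (a).* Let $h=1$, $J=\lfloor\min\{n/2,\sqrt{L/10}\}\rfloor$, $\ell_z=J+4$, and $\ell_t=5$. Attach one destination to each port. A copy has $2J$ zones and $J^2$ followers, so $m\ge cnJ$. All cut-offs are at most $4J(J-1)+10\le10J^2\le L$, and we take $T=L$.

*Construction (b).* Let $h=J=\lfloor\min\{n/4,L/12\}^{1/3}\rfloor$ and $\ell_z=K+J+4-\sigma(z,1)$. For each $j\in[J]$ and each integer $a\in(-J^2,2J^2]$, attach a destination $t_{j,a}$ to $c_j$ by an edge of length $J^3+5+(j-1)a\ge5$.

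The follower of spoke $(z,j)$, with $z=(u,v)$, travels to $t_{j,2v-ju}$. By Lemma EC.1, every follower has the same cut-off
$$T=K+J+J^3+9\le12J^3\le L.$$
A copy has $4J^3$ zones and $J^4$ followers, so again $m\ge cnJ$.

*We bound the gap in both cases.* Add $8m$ dead-end candidate edges, and allow at most $m$ upgrades. By (EC.1), a follower receives 1 if its own candidate is built and 0 otherwise. Thus $\max F=1$.

Fix the values $(G^t(x))_{t\in\mathcal T}$. The feasible designs with these values are invariant under permutations of the candidates not associated with $\mathcal T$. There are at least $8m$ such candidates, so each is built in at most one eighth of these designs. The average of $F$ over these designs is therefore at most $|\mathcal T|/m+1/8\le1/4$. The optimal set of a sample-based model is a union of such classes. ∎

## EC.3. Proofs of the Compression Results

### EC.3.1. Cited Results

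We use three published theorems.

**(F1)** A connected planar graph with edge lengths and vertex weights contains at most three shortest paths whose removal leaves components with at most half of the total weight (Thorup 2004).

**(F2)** For $1\le r\le V$, the edges of a planar graph with $V$ vertices can be partitioned into $O(V/r)$ regions. Each region has $O(r)$ vertices, of which $O(\sqrt r)$ are shared with other regions (Frederickson 1987).

A *drawing* of a 0/1 matrix assigns to each column a directed simple arc across a closed disc, and to each row a point off the arcs. An entry is 1 exactly when the point is to the left of the arc. The arcs have distinct endpoints on the boundary and meet only in crossings of two arcs.

A matrix with ordered columns is *alternation-free* if the nonzero entries in the difference of any two rows change sign at most twice.

**(F3)** An alternation-free matrix with $M$ columns, whose rows all have the same sum $k$ with $0<k<M$, has a drawing with $O(M^2)$ crossings.

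This restates the purity theorem and Theorem 6.6 of Oh et al. (2015). In their terms, the rows form a weakly separated collection. Any maximal such collection has $k(M-k)+1$ members and is the set of face labels of a reduced plabic graph. The arcs are the strands of that graph. The graph may be taken trivalent, so it has $O(M^2)$ edges by Euler's formula, and each edge carries at most one crossing.

### EC.3.2. Describing a Matrix

**Lemma EC.3.** *An alternation-free $R\times N$ matrix can be described by $\tilde O(R^2+N)$ bits. If it has a drawing with $O(N^2)$ crossings, then $\tilde O((RN)^{2/3}+R+N)$ bits suffice.*

*Proof. We start with the first bound.* Maintain a list of the rows and process the columns in order. For each column, stably sort the list by adjacent swaps so that zeros precede ones. Record the swaps and the number of zeros. After its first swap, a pair is swapped only when its difference changes sign. Each pair is thus swapped at most three times.

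*Next, we divide the drawing into pieces.* The drawing has $O(N^2)$ faces. After spending $\tilde O(R)$ bits on repeated rows, we may assume $R=O(N^2)$. By the first bound we may also assume $R^2\ge N$. Put $\rho=\min\{N,(R^2/N)^{1/3}\}\ge1$.

The arcs and the boundary circle form a connected plane graph. Subdivide it so that it is simple and every arc has at least $N$ vertices. It still has $O(N^2)$ vertices. Apply (F2) with $r=\Theta((N/\rho)^2)$, obtaining $O(\rho^2)$ regions. Call the connected components of the regions *pieces*, and let $b_A$ be the number of arcs that meet piece $A$.

An arc that meets a piece either passes through one of its shared vertices or lies entirely in it. Each vertex is on at most two arcs, so a region contains $O(r/N)=O(N/\rho)$ entire arcs. The sum of $b_A$ over the pieces of one region is therefore $O(N/\rho)$. Hence
$$\max_Ab_A=O(N/\rho),\qquad\sum_Ab_A=O(N\rho).$$

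Assign each row to a piece containing a vertex of its face. If a connected union of pieces avoids an arc, then the corresponding column is constant on the rows assigned to those pieces.

*We then group the rows.* Take a spanning tree of the intersection graph of the pieces and traverse it depth first. List the rows of a piece when it is first entered. Charge $b_A$ when $A$ is first entered and again when it is finally left.

Cut the traversal into $O(\rho^2)$ consecutive stretches, each with at most $\lceil R/\rho^2\rceil$ rows and charge $O(N/\rho)$. The pieces visited in a stretch form a subtree. All but the top piece are charged in that stretch. So these pieces meet $O(N/\rho)$ arcs.

*Finally, we write the description.* Write the first row explicitly. For each stretch that contains rows, take its rows together with the last row listed before it, if any. Name these rows and the columns that are not constant on them, and describe the resulting submatrix by the first bound. The other entries are copied from a row already known.

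Each named column meets a piece visited in this stretch, in the previous stretch with rows, or between them. Every stretch is counted at most twice, so $O(N\rho)$ columns are named in total. The length is
$$\tilde O\big(\rho^2(R/\rho^2+2)^2+N\rho+R\big)=\tilde O\big(R^2/\rho^2+N\rho+R\big).$$
Here $N\rho\le(RN)^{2/3}$. The term $R^2/\rho^2$ equals $(RN)^{2/3}$ unless $\rho=N$, in which case it is $O(R)$. ∎

### EC.3.3. Describing Distances to a Path

A function $\phi$ on $[0,1]$ *alternates* if there are four points and a constant such that, in order, the values of $\phi$ are alternately strictly above and strictly below the constant. Either may come first.

**Lemma EC.4.** *Let $f_1,\dots,f_R:[0,1]\to[0,3]$ be 1-Lipschitz and rational at rational points. Suppose no difference $f_i-f_j$ alternates. Then all the functions can be described to within $1/N$ by $\tilde O((RN)^{2/3}+R+N)$ bits.*

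*Proof.* It suffices to obtain error $O(\log N/N)$ when $N$ is a power of two, and then to increase $N$ by a logarithmic factor.

*We encode increments in a matrix.* Fix a level $a\in\{0,\dots,\log_2N\}$. The *steps* of this level are the $2^a$ dyadic intervals from left to right, followed by a closing step from 1 back to 0. Let $|I|$ be the length of step $I$, and let $v_i(I)$ be the increment of $f_i$ along it. Then $|v_i(I)|\le|I|$, $\sum_I|I|=2$, and $\sum_Iv_i(I)=0$.

Choose a multiple $M$ of $N$ such that all increments are multiples of $1/M$. Create a column $(I,y)$ for each multiple $y$ of $1/M$ in $[-|I|,|I|)$, and order the columns by step. Put a 1 in row $i$ if $v_i(I)>y$. There are $4M$ columns, and each row has sum $M\sum_I(v_i(I)+|I|)=2M$.

*The matrix is alternation-free.* Within one step, the difference of two rows has a single sign, namely that of the increment of $\phi=f_i-f_j$. Three sign changes would give four steps in cyclic order along which $\phi$ rises, falls, rises, and falls.

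Among the dyadic points between each rise and the next fall, including their adjacent endpoints, choose a maximizer of $\phi$. Between each fall and the next rise, choose a minimizer. Each of these two maxima exceeds each of the two minima, because a rise or a fall lies between them. Thus $\phi$ alternates, a contradiction.

*We keep only $4N$ columns.* By (F3), the matrix has a drawing with $O(M^2)$ crossings. Split the columns of each step into consecutive runs of $M/N$ values of $y$. Choose one column from each run, uniformly and independently.

Two given columns are both chosen with probability at most $(N/M)^2$. Some choice therefore leaves $O(N^2)$ crossings. Lemma EC.3 describes this submatrix within the claimed length. Counting the ones of row $i$ in step $I$ determines $v_i(I)$ to within $1/N$.

*We combine the levels.* Do this at every level, and record each $f_i(0)$ to within $1/N$. Each interval $[0,k/N]$ is a union of at most $1+\log_2N$ nonoverlapping dyadic intervals. This determines $f_i(k/N)$ to within $O(\log N/N)$. The Lipschitz condition covers the other points. ∎

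### EC.3.4. Proof of Proposition 1

*We first construct the corridors.* Apply (F1) to each connected component, with unit weights on the zones. Remove the paths and recurse on the components that contain zones. Each zone belongs to $O(\log n)$ of the graphs $H$ that arise.

Cut each separating path of $H$ into segments of length 1, except possibly the last, subdividing edges as needed. For a segment $Q$, let $Z_\Gamma$ be the set of zones of $H$ within $H$-distance 1 of $Q$. Discard the segment if this set is empty. Otherwise put
$$d_\Gamma(z,z')=\min_{u\in Q}\big(d_H(z,u)+d_H(u,z')\big).$$
Note that $d_H(z,u)\le2$ for $z\in Z_\Gamma$ and $u\in Q$.

The points of a shortest path within distance 1 of a zone lie in a subpath of length 2, which meets at most four segments. This proves (i).

Clearly $d_\Gamma\ge d$. Given a shortest path of length at most 1 between zones, take the last graph $H$ that contains it. The path meets a separating segment of $H$, and that corridor attains equality. This proves (ii).

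*Next, we separate the two sides of $Q$.* Label each end of an edge outside $Q$ at an interior vertex of $Q$ by its side, $+$ or $-$. Label such ends at the endpoints of $Q$ by $+$. Obtain $H^+$ by deleting the edges with a $-$ end, and define $H^-$ symmetrically. In both graphs, $Q$ runs along a face.

Since $Q$ is a shortest path, a shortest route from $z$ to $u\in Q$ may follow $Q$ after its first contact. Thus $d_H(z,u)=\min\{d_{H^+}(z,u),d_{H^-}(z,u)\}$.

Fix one of the two graphs, $H'$. Zones of $Z_\Gamma$ at $H'$-distance more than 2 from $Q$ cannot attain this minimum and may be ignored. For the others, $f_z=d_{H'}(z,\cdot)$ is 1-Lipschitz on $Q$ and at most 3. Parametrize $Q$ by length. If it is shorter than 1, extend each $f_z$ to $[0,1]$ as a constant.

*No difference alternates.* Let $\phi=d_{H'}(z,\cdot)-d_{H'}(z',\cdot)$. It does not increase along a shortest path toward $z$, and it does not decrease along one toward $z'$. Any two points with $\phi<y$ are therefore connected within $\{\phi<y\}$, and likewise for $\phi>y$. An alternation would give two disjoint paths whose endpoints interleave along a face. This is impossible in the plane.

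Lemma EC.4, applied to both sides with precision $1/(2N)$, proves (iii). ∎

### EC.3.5. Proof of Corollary 1

For the upper bound, perturb the lengths slightly to make them rational, and put $N=2/\delta$. A corridor with $R\le\sqrt N$ zones can be written entry by entry in $\tilde O(R\sqrt N)$ bits. For $R>\sqrt N$, part (iii) gives the same bound. By (i) the total, including the zone sets, is $\tilde O(n\sqrt N)$. By (ii) the corridors determine $\min\{d,1\}$. Writing the whole table gives the alternative bound $\tilde O(n^2)$.

For the lower bound, take construction (a) of Theorem 2 with $L=1/(3\delta)$, and divide all lengths by $L$. By Lemma EC.1, any two of the $2^m$ sets of shortened spokes give truncated tables that differ by $3\delta$ in some entry. They need distinct descriptions. ∎

## EC.4. Proofs of the Upper Bounds

### EC.4.1. Proof of Theorem 3

Scale time so that $T=1$. For a set $E$ of $e\ge1$ followers and independent fair signs $\eta_s$, we claim that
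$$\mathbb E\max_{x\in\mathcal X}\Big|\sum_{s\in E}\eta_sG^s(x)\Big|=\tilde O\big((n^2Le)^{1/3}+\sqrt{ne}\big).\tag{EC.3}$$
The left side is continuous in the travel times, so we may assume they are rational.

*We first decompose accessibility by corridor size.* Apply Proposition 1 to the usable network of each design $x$. For $R=1,2,4,\dots$, let $G^s_R(x)$ be the maximum of $g^s(d_\Gamma(s))$ over corridors that contain both zones of $s$ and have at least $R$ zones. An empty maximum is zero.

By (ii) and Assumption 1, $G_1=G$. Also $G_R=0$ for $R>n$. Hence $G$ is the sum of $O(\log n)$ vectors $D_R=G_R-G_{2R}$, with entries in $[0,1]$.

The vector $D_R(x)$ is supported on pairs inside corridors of size in $[R,2R)$. By (i), the number of such pairs in $E$ is at most
$$e_R=\min\{e,\ CnR\log n\}.$$

*Small corridors contain few pairs.* If $R<\sqrt L$, the contribution of $D_R$ to (EC.3) is at most
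$$e_R\le e^{1/3}(CnR\log n)^{2/3}=\tilde O\big((n^2Le)^{1/3}\big).$$

*Large corridors have short descriptions.* Let $R\ge\sqrt L$ and $\delta\in\{\frac12,\frac14,\dots\}$. For each corridor with at least $R$ zones, record its zone set and describe $d_\Gamma$ to within $\delta/(2L)$. Since $L/R\le L^{2/3}R^{-1/3}$, parts (i) and (iii) bound the total length by
$$\tilde O\big(\delta^{-1}n(L^{2/3}R^{-1/3}+1)\big).$$
Using the decoded distances in the definition of $D_R$ gives a vector $D_{R,\delta}(x)$. It is within $\delta$ of $D_R(x)$ in every entry and is supported on the same set of at most $e_R$ pairs. Put $D_{R,1}=0$.

Each increment $D_{R,\delta}(x)-D_{R,2\delta}(x)$ has Euclidean norm at most $3\delta\sqrt{e_R}$ and is determined by two descriptions. For a finite set $Y$ of vectors, Massart's (2000) lemma states that
$$\mathbb E\max_{y\in Y}|\eta\cdot y|\le\max_{y\in Y}\|y\|_2\sqrt{2\ln(2|Y|)}.$$
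Since $e_R\le e^{2/3}(CnR\log n)^{1/3}$, the increment contributes at most
$$\tilde O\Big(\sqrt{\delta\,e_R\,n\,(L^{2/3}R^{-1/3}+1)}\Big)=\sqrt\delta\cdot\tilde O\big((n^2Le)^{1/3}+\sqrt{ne}\big).$$
Sum over $\delta$ down to the first value below $n^{-2}$. The remainder contributes at most 1. Summing over $R$ proves (EC.3).

*Finally, we relate (EC.3) to decision quality.* Let $\hat F$ be the reduced objective, and let $\mathcal S'=\{s:\pi_s<1\}$. Followers outside $\mathcal S'$ cause no error, so
$$\hat F(x)-F(x)=\frac1p\sum_{s\in\mathcal S'}\big(\mathbf1(s\in\mathcal T)-\pi_s\big)G^s(x).$$
Symmetrization gives
$$\mathbb E\max_x|\hat F(x)-F(x)|\le\frac2p\,\mathbb E\max_x\Big|\sum_{s\in\mathcal T\cap\mathcal S'}\eta_sG^s(x)\Big|.$$
Apply (EC.3) conditionally on $\mathcal T$. Its right side is concave and increasing in $e$, and $\mathbb E|\mathcal T|\le p$. The expected uniform error is therefore $\tilde O((n^2L/p^2)^{1/3}+\sqrt{n/p})$. Every maximizer of $\hat F$ has gap at most twice the uniform error. ∎

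### EC.4.2. Proof of the Upper Bound in Theorem 1

If $\Psi=n^2$, keep every follower. Otherwise $L\le n^2$, so $\log(2nL)=O(\log n)$. Theorem 3 with $p=C\Psi\log^Cn$ gives expected gap at most $\epsilon/3$. By Markov's inequality, with probability at least $1/3$ the sample has at most $3p$ followers and the gap is at most $\epsilon$. ∎
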